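# On Sensorless Control via Speed Modulation of the Injected Signal: Necessary and Sufficient Conditions for Robust Local Tracking in Electromechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sensorless control, an injected signal is normally used to feed a model-based observer. We show that the speed at which this signal is played can serve as the control action. We consider multiport electromechanical systems with fully actuated electrical coordinates and any smooth energy function with positive incremental inductance and capacitance, so saturation and permanent magnets are allowed. The task is to track a recurrent reference, such as a set-point or a periodic motion, with an error proportional to the measurement noise, despite small unknown electrical and mechanical disturbances. We prove that some sensorless controller can do this if and only if a force condition and a saliency condition hold. In that case one explicit law does it locally. It needs only a suitable waveform and bias, and the output expected on the reference. For small noise level $\nu$ and large input bound $U$, its error has the optimal order $\nu+1/U$. If the energy is even in the electrical state, as in devices without permanent magnets, saliency is automatic and the bias is zero. With unrestricted input amplitude, every recurrent reference that is robustly trackable with sensors is then trackable without them.

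**Keywords:** Signal Injection; Sensorless Control; Energy Shaping; Electromechanical Systems.

## 1. Introduction

Position sensors add cost and fragility to motors, magnetic bearings and electrostatic actuators. Sensorless control replaces them with the voltages and currents at the electrical terminals. At low speed this is usually done by injecting a high-frequency signal and reading the position from the ripple it produces.

Combes *et al.* [1] formalized the technique by averaging. They showed that injection creates a *virtual output*, which can be fed to a controller designed for it. Yi, Ortega, Siguerdidjane, Machado and Zhang [2] gave an exponentially convergent filter for this output, and used it to observe the fluxes and charges of multiport electromechanical systems (EMS). Their general observer assumes quadratic electrical energy, known resistances and persistency of excitation. The mechanical coordinates are treated in two examples, and the sensorless loop is tested by simulation.

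Related results cover injection by pulse-width modulation [3], flux observers without injection [4], and synchronous motors with a saturation model [5]. Magnetic suspensions are treated in [6, 7, 8]. A model-free method for surface-mounted synchronous motors was proposed recently in [9]. These are constructions for particular devices or under sufficient conditions. To our knowledge they leave open three questions about the general multiport class. Which motions can be controlled without sensors? What is lost by removing the sensors? How much must the controller know about the device?

We answer these questions for the robust tracking problem of Section 2. In that problem the electrical coordinates are fully actuated, the energy has a positive definite Hessian in them, and small unknown disturbances act on every port.

- For recurrent tasks, sensorless tracking with an error proportional to the noise is possible **if and only if** two static conditions hold. The required force must be interior to the convex hull of the available forces, and the device must be salient. Necessity covers all causal controllers, including those that know the model (Propositions 2 and 3).
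- Whenever the problem is solvable, **one explicit law** solves it locally, with the optimal order of error in the noise level and the input bound (Propositions 1 and 3). The law contains no observer, resistance, mass or force model. It does need a suitable waveform and bias, and the reference expressed as an electrical signal.
- If the energy is even in the electrical state, the force condition alone suffices. With unrestricted input amplitude, **the recurrent tasks that are solvable with and without sensors are the same**. Zero bias and any sufficiently rich waveform then work (Proposition 4).

The design rests on two observations. First, when the electrical state runs quickly along a closed curve, the mean force depends on the time spent at each point. Second, the effect of a position error on the supplied energy is given by the same function that gives the force at that point. The controller therefore slows down where it has supplied more energy than expected. The averaged system acquires a convex potential, which the controller never computes.

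Several ingredients are classical. The duality of actuation and sensing in Hamiltonian systems, and potential shaping through collocated outputs, are found in [10, 11]. Averaged potentials come from vibrational control [12], and damping by a dynamic extension from [13]. Feedback through the phase of a dither is used in extremum seeking [14]. A time-varying gain that prescribes the error is reminiscent of funnel control [15]. Dither is also used for model-free tracking of a measured output in [16], whereas here the tracked variable is not measured.

Section 2 states the problem and Section 3 analyzes the controller. Section 4 proves the lower bounds and the two characterizations. Examples and open problems follow in Sections 5 and 6.

**Notation.** We write $H_{xx}:=\partial(\nabla_xH)/\partial x$ and $H_{xq}:=\partial(\nabla_xH)/\partial q$. Convex hull and interior are denoted by $\operatorname{conv}$ and $\operatorname{int}$. For a probability density $w$ on $[0,1]$, $\operatorname{Var}_w$ and $\operatorname{Cov}_w$ are the variance and covariance. The positive constants $c,C$ may change from line to line. The symbol $\mathcal O$ is uniform in time and in the disturbances.

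## 2. Preliminaries

### 2.1 Model of the system

Let $x\in\mathbb R^n$ collect the fluxes and charges. Let $q$ be the mechanical position, in an open set $\mathcal Q\subset\mathbb R^m$, and let $H(x,q)$ be the electrical energy. We consider

$$
\begin{aligned}
\dot x&=-Ry+u+d_E, & y&=\nabla_xH(x,q),\\
M(q)\ddot q+f(t,q,\dot q)&=F(x,q)+d_M, & F&=-\nabla_qH(x,q).
\end{aligned}\tag{1}
$$

Only $y_m=y+v$ is measured. The disturbances $d_E,d_M$ and the noise $v$ are Lebesgue measurable. The term $f$ contains the Coriolis, potential and friction forces and the load. This is the class of [2, Section 4.1] with rescaled ports, to which loads and disturbances are added.

**Assumption 1.** $H$ and $M$ are smooth. The matrices $H_{xx}$, $M$ and $R$ are symmetric positive definite, and $R$ is constant. The function $f$ is bounded and Lipschitz on the product of $[0,\infty)$ with any compact subset of $\mathcal Q\times\mathbb R^m$. The reference $q_\star(t)$ stays in a compact subset of $\mathcal Q$ and has bounded derivatives up to order three. $\triangleleft$

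Assumption 1 holds throughout the paper. The tracking error and the required force are

$$
e:=q-q_\star,\qquad F_\star:=M(q_\star)\ddot q_\star+f(t,q_\star,\dot q_\star).\tag{2}
$$

The path $t\mapsto(q_\star(t),F_\star(t))$ is Lipschitz, and its closure $\Pi$ is compact. The task is called *recurrent* if every point of $\Pi$ is a limit point of this path as $t\to\infty$. Constant, periodic and almost periodic paths are recurrent.

### 2.2 The tracking problem

Let $\Lambda\subset\mathbb R^n$ be a nonempty, open, connected set of admissible electrical states. A *sensorless controller* is any causal rule that produces $u$ from $y_m$. A *controller with sensors* also receives the exact state. Both may depend on time, on the noise level and on the whole model.

Fix a compact set $K\subset\Lambda$ and $d_0>0$. A controller *achieves accuracy $h$ at noise level $\nu$* if there are an initial state and a time $T$ with the following property. Whenever $|d_E|,|d_M|\le d_0$ and $|v|\le\nu$, closed-loop solutions from that state exist on $[0,\infty)$, and all of them satisfy

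$$
x(t)\in K,\qquad |e(t)|+|\dot e(t)|^2\le h,\qquad t\ge T.\tag{3}
$$

Asking for only one initial state makes the lower bounds stronger. Our controller will work from a neighborhood that is independent of $\nu$.

**Definition 1.** The task is *solvable without sensors* if there are $K,d_0,C$ such that, for every small $\nu>0$, some sensorless controller achieves accuracy $C\nu$. It is *solvable with sensors* if there are $K,d_0$ such that every accuracy $h>0$ is achieved at $\nu=0$ by some controller with sensors. No bound on $u$ is imposed in either case. $\triangleleft$

Solvability will be decided by two conditions at the points $(q_0,F_0)\in\Pi$.

**(A)** *Force condition:* $F_0\in\operatorname{int}\operatorname{conv}\{F(x,q_0):x\in\Lambda\}$.

**(S)** *Saliency:* if constant vectors $\alpha,\beta$ satisfy $H_{xx}(x,q_0)\alpha+H_{xq}(x,q_0)\beta=0$ for all $x\in\Lambda$, then $\alpha=0$ and $\beta=0$.

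Condition (S) says that, to first order, no displacement can be hidden by a constant offset of the electrical state.

## 3. A Controller that Modulates the Speed of the Injected Signal

### 3.1 An energy viewpoint

Choose a smooth 1-periodic curve $S:\mathbb R\to\mathbb R^n$, called the *loop*, and put $s:=dS/d\sigma$. Choose also a bounded Lipschitz signal $u_C(t)$, called the *bias*. The reference is given to the controller as the *template*

$$
y_\star(t,\sigma):=\nabla_xH(S(\sigma),q_\star(t)),\tag{4}
$$

which is the output along the loop when the moving part is at the desired position. For an integer $N\ge1$, let

$$
\phi(\sigma):=N^{-1/2}\operatorname{col}(\cos2\pi k\sigma,\ \sin2\pi k\sigma)_{k=1}^N,\qquad |\phi(\sigma)|=1 .
$$

Given $\varepsilon>0$ and a positive $C^1$ function $\rho(t)$, the controller is

$$
\boxed{
\begin{aligned}
u&=u_C+\dot\sigma\,s(\sigma), &
\dot\sigma&=\frac1{\varepsilon\rho}\exp\big(\eta^\top\phi(\sigma)-\xi\big),\\
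\rho\,\dot\xi&=\dot\sigma\,s(\sigma)^\top\big(y_m-y_\star(t,\sigma)\big),\quad &
\sqrt\rho\,\dot\eta&=\phi(\sigma)-\eta .
\end{aligned}}\tag{5}
$$

The states $\sigma,\xi,\eta$ start at zero. The state $\xi$ is reset to zero at each time $t_j$ at which $\sigma$ reaches an integer $j$. We call $[t_j,t_{j+1})$ a *cycle*.

The offset $z:=x-S(\sigma)$ obeys $\dot z=-Ry+u_C+d_E$, which does not contain the large input. The quantity $\rho\xi$ is the measured energy supplied by the injection during the current cycle, minus the energy predicted by the template.

Define

$$
G(t,\sigma)=\begin{bmatrix}a(t,\sigma)\\ b(t,\sigma)\end{bmatrix}
:=\begin{bmatrix}y_\star(t,\sigma)-R^{-1}u_C(t)\\ F_\star(t)-F(S(\sigma),q_\star(t))\end{bmatrix}.\tag{6}
$$

With zero errors and disturbances, $\dot z=-Ra$ and $M\ddot e=-b$. Thus $G$ describes how each point of the loop acts on the errors. On the other hand, the symmetry of the Hessian of $H$ gives, at $(S(\sigma),q_\star)$,

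$$
s^\top(H_{xx}\alpha+H_{xq}\beta)=\operatorname{col}(\alpha,\beta)^\top\partial_\sigma G
\qquad\text{for all }\alpha,\beta.\tag{7}
$$

So the same function describes how the errors appear in $\xi$. This reciprocity is what allows (5) to work without knowing $b$.

**Assumption 2.** There is $r>0$ such that, for all $t\ge0$ and $X\in\mathbb R^{n+m}$,

$$
\max_\sigma X^\top G(t,\sigma)\ge r|X|.\tag{8}
$$

$\triangleleft$

Section 4 shows that, for recurrent tasks, this assumption can be met whenever any sensorless solution exists.

### 3.2 Dynamics over one cycle

We collect the smallness requirements in one parameter $\delta\in(0,1]$:

$$
0<\varepsilon\le\delta,\quad 0<\rho\le\delta^2,\quad|\dot\rho|\le\rho,\quad
|d_E|,|d_M|\le\delta,\quad|v|\le\delta\rho.\tag{9}
$$

Introduce the scaled variables and time

$$
Z:=\frac z\rho,\qquad Q:=\frac e\rho,\qquad P:=\frac{\dot e}{\sqrt\rho},\qquad
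\tau:=\int_0^t\rho^{-1/2}dt .\tag{10}
$$

A prime denotes $d/d\tau$. Put $X:=\operatorname{col}(Z,Q)$ and $W:=\operatorname{col}(Z,Q,P,\eta)$.

The function $G$ depends on $t$ only through the Lipschitz parameter $p:=(q_\star,F_\star,u_C)$. Let $\mathcal P$ be the closure of its range, which is compact. Write $G_p(\sigma)$ for (6) and $M_p:=M(q_\star)$. Define

$$
\Phi_p(X,\eta):=\log\int_0^1\exp(X^\top G_p-\eta^\top\phi)\,d\sigma+\tfrac12|\eta|^2,\tag{11}
$$

and let $w$ be the probability density proportional to the integrand. Then

$$
\nabla_X\Phi_p=\int_0^1G_p\,w\,d\sigma,\qquad
\nabla_\eta\Phi_p=\eta-\int_0^1\phi\,w\,d\sigma .
$$

The perturbed averaged system is

$$
\begin{aligned}
\mu Z'&=-R\nabla_Z\Phi_p+\Delta_1, & Q'&=P+\Delta_2,\\
P'&=-M_p^{-1}\nabla_Q\Phi_p+\Delta_3,\qquad & \eta'&=-\nabla_\eta\Phi_p+\Delta_4 .
\end{aligned}\tag{12}
$$

**Lemma 1.** Fix $N$ and $B>0$. There are $\delta_1,C_1>0$ such that, if (9) holds with $\delta\le\delta_1$ and $|W(t_j)|\le B$, then:

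(a) the cycle ends, and $C_1^{-1}\le(t_{j+1}-t_j)/(\varepsilon\rho(t_j))\le C_1$;

(b) during the cycle, $|W|\le B+1$ and $|\xi|\le C_1$;

(c) the function affine in $\tau$ that joins $W(t_j)$ to $W(t_{j+1})$ solves (12) with $\mu=\sqrt{\rho(t_j)}$ and $|\Delta_i|\le C_1\delta$. $\triangleleft$

*Proof.* As long as $|W|\le B+1$, we have $z,e=\mathcal O(\rho)$ and $\dot e=\mathcal O(\sqrt\rho)$. For small $\delta$ the plant state therefore stays in a fixed compact set. From (1), (9) and (10),

$$
\begin{aligned}
\sqrt\rho\,Z'&=\dot z-\dot\rho Z=-Ra+\mathcal O(\delta), & Q'&=P+\mathcal O(\delta),\\
P'&=\ddot e+\mathcal O(\delta)=-M_p^{-1}b+\mathcal O(\delta),\qquad & \eta'&=\phi-\eta .
\end{aligned}\tag{13}
$$

Since $\dot\sigma>0$, we can use $\sigma\in[j,j+1]$ as the independent variable. Taylor's formula and (7) give

$$
\frac{d\xi}{d\sigma}=\frac1\rho\,s^\top\big(H_{xx}z+H_{xq}e+\mathcal O(\rho^2)+v\big)
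=X^\top\partial_\sigma G+\mathcal O(\delta).\tag{14}
$$

Hence $\xi=\mathcal O(1)$. Moreover,

$$
\frac{dt}{d\sigma}=\varepsilon\rho\exp(\xi-\eta^\top\phi),\qquad
\frac{d\tau}{d\sigma}=\varepsilon\sqrt\rho\,\exp(\xi-\eta^\top\phi).
$$

By (13), $W'=\mathcal O(\rho^{-1/2})$, so $dW/d\sigma=\mathcal O(\varepsilon)$. Thus $W$, $t$, $p$ and $\log\rho$ all vary by $\mathcal O(\delta)$. For small $\delta$ the bound $B+1$ cannot be reached, and (a) and (b) follow.

Let the subscript $j$ denote values at $t_j$. Integrating (14) yields

$$
\xi=X_j^\top\big(G_{p_j}(\sigma)-G_{p_j}(0)\big)+\mathcal O(\delta).
$$

The term containing $G_{p_j}(0)$ is constant over the cycle. Hence $d\tau/d\sigma$, normalized to unit integral, equals $w_j(\sigma)(1+\mathcal O(\delta))$. The $\tau$-averages of $G$ and $\phi-\eta$ over the cycle are therefore $\nabla_X\Phi_{p_j}(X_j,\eta_j)$ and $-\nabla_\eta\Phi_{p_j}(X_j,\eta_j)$, up to $\mathcal O(\delta)$.

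The slope of the interpolant is the $\tau$-average of $W'$, and $\rho/\rho_j=1+\mathcal O(\delta)$. Averaging (13) thus gives (12) with its right-hand side evaluated at $(p_j,W_j)$. Evaluating it at $p(\tau)$ and the interpolant changes it by another $\mathcal O(\delta)$. $\square$

### 3.3 Stability of the averaged dynamics

**Lemma 2.** Let Assumption 2 hold. There is $N_0$ such that each $N\ge N_0$ admits $B\ge2$ and $\gamma>0$ with the following property. Let $W$ be an absolutely continuous solution of (12) on an interval starting at $\tau=0$, with $p(\tau)\in\mathcal P$ Lipschitz and

$$
|p'|\le\gamma,\quad0<\mu(\tau)\le\gamma,\quad|\Delta_i|\le\gamma,\quad
|Z(0)|,|Q(0)|,|P(0)|\le1,\quad\eta(0)=0 .
$$

Then $|W|\le B$ on that interval. If all the $G_p$ are trigonometric polynomials of degree at most $k$, one can take $N_0=k$. $\triangleleft$

*Proof.* **Step 1: the potential.** Inequality (8) extends to $\mathcal P$ by continuity, and $G_p$ is uniformly Lipschitz in $\sigma$. Hence there is $\ell_0>0$ such that, for every $X$ and $p$, we have $X^\top G_p\ge r|X|/2$ on an arc of length $\ell_0$. Since $|\phi|=1$,

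$$
\tfrac r2|X|+\tfrac12|\eta|^2-|\eta|-C_0\le\Phi_p\le C_0|X|+\tfrac12|\eta|^2+|\eta|,\tag{15}
$$

with $C_0$ independent of $N$. Using the arcs for both $\tilde X$ and $-\tilde X$ gives

$$
\operatorname{Var}_w(\tilde X^\top G_p)\ge\tfrac14\ell_0r^2|\tilde X|^2\min_\sigma w
\qquad\text{for all }\tilde X.\tag{16}
$$

The Hessian of $\Phi_p$ is the quadratic form $\operatorname{Var}_w(\tilde X^\top G_p-\tilde\eta^\top\phi)+|\tilde\eta|^2$. It is positive definite by (16).

It follows that $\Phi_p$ has a unique minimizer, and that $Z\mapsto\Phi_p(Z,Q,\eta)$ has a unique minimizer $\zeta_p(Q,\eta)$. Both depend smoothly on their arguments, including $p$, by the implicit function theorem. With $Y:=\operatorname{col}(Q,P,\eta)$, put

$$
\bar\Phi_p(Q,\eta):=\Phi_p(\zeta_p,Q,\eta)-\min\Phi_p,\qquad
E_p(Y):=\tfrac12P^\top M_pP+\bar\Phi_p .
$$

By (15), there is $E_0\ge1$, independent of $N$, such that $E_p(Y)\le E_0$ whenever $|Q|,|P|\le1$ and $\eta=0$. Let

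$$
\Omega:=\{(p,Y):p\in\mathcal P,\ E_p(Y)\le E_0\}.
$$

Since $\min\Phi_p\le\Phi_p(0,0)=0$, inequality (15) bounds $Y$ and $\zeta_p$ on $\Omega$ independently of $N$. Thus $\Omega$ is compact. On $\Omega$, the density at $(\zeta_p,Q,\eta)$ satisfies $w\ge w_0$, with $w_0>0$ *independent of $N$*.

Let $G_p^N$ be the Fourier partial sum of $G_p$ of degree $N$. By smoothness, $\kappa_N:=\sup_{p,\sigma}|G_p-G_p^N|$ tends to zero. Choose $N_0$ so that $\kappa_N^2<\ell_0r^2w_0/4$ for all $N\ge N_0$. For trigonometric polynomials $\kappa_N$ vanishes from their degree on, which gives the last assertion. Fix $N\ge N_0$. From now on constants may depend on $N$, but not on $\gamma$.

**Step 2: the reduced system.** For constant $p$, consider

$$
Q'=P,\qquad M_pP'=-\nabla_Q\bar\Phi_p,\qquad\eta'=-\nabla_\eta\bar\Phi_p.\tag{17}
$$

The gradients of $\bar\Phi_p$ equal those of $\Phi_p$ at $Z=\zeta_p$. Along (17), $E_p'=-|\nabla_\eta\bar\Phi_p|^2$.

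Suppose $E_p$ is constant along a solution in $\Omega$. Then $\eta$ is constant and equals $\int_0^1\phi\,w\,d\sigma$. Differentiating this identity, with $X=\operatorname{col}(\zeta_p,Q)$, gives

$$
\operatorname{Cov}_w(\phi,X'^\top G_p)=0 .
$$

So $X'^\top G_p$ is uncorrelated with every trigonometric polynomial of degree at most $N$. By the Cauchy–Schwarz inequality,

$$
\operatorname{Var}_w(X'^\top G_p)
=\operatorname{Cov}_w\big(X'^\top G_p,\,X'^\top(G_p-G_p^N)\big)
\le\kappa_N|X'|\operatorname{Var}_w(X'^\top G_p)^{1/2}.
$$

In view of (16) and the choice of $N$, this forces $X'=0$. Then $P=0$ and $\nabla\bar\Phi_p=0$, so $E_p=0$ by convexity.

LaSalle's invariance principle now shows that $E_p$ decreases to zero from every point of $\Omega$. By Dini's theorem the convergence is uniform on $\Omega$. Hence there is $\Theta>0$ such that $E_p(Y(\Theta))\le E_0/2$ for every solution of (17) starting in $\Omega$.

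**Step 3: the fast variable.** Return to (12). Let $D$ be a closed ball containing all points within distance one of the $Y$-projection of $\Omega$. Consider any initial interval on which $Y\in D$.

On this interval $Y'$ is bounded regardless of $Z$, because $G_p$ and $\phi$ are bounded. Hence the total derivative of $\zeta_p(Q,\eta)$ is bounded too. Put $\tilde Z:=Z-\zeta_p$ and $V:=(\tilde Z^\top R^{-1}\tilde Z)^{1/2}$. Then

$$
\tilde Z^\top\nabla_Z\Phi_p\ge cV\min\{V,1\}.
$$

For $V\le1$ this follows from positivity of the Hessian on a compact set. For $V>1$ it follows from convexity along rays issuing from $\zeta_p$. The first equation of (12) gives, almost everywhere on $\{V>0\}$,

$$
\mu V'\le-c\min\{V,1\}+C\gamma .
$$

For small $\gamma$, it follows that $V'\le-c/(2\sqrt\gamma)$ whenever $V\ge\sqrt\gamma$. Since $V(0)\le C$, we conclude that $V\le C$ throughout the interval, and that $V\le\sqrt\gamma$ for $\tau\ge C\sqrt\gamma$.

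**Step 4: iteration.** Suppose that $Y\in D$ up to time $k\Theta$ and that $(p,Y)(k\Theta)\in\Omega$. This holds for $k=0$. On $[k\Theta,(k+1)\Theta]$, as long as $Y\in D$, the function $Y$ solves (17) with $p$ frozen at $p(k\Theta)$, up to a perturbation bounded by $C(V+\gamma)$. By Step 3 the integral of this perturbation is $\mathcal O(\sqrt\gamma)$.

By Gronwall's inequality, $Y$ stays within $C\sqrt\gamma$ of the solution of (17) with the same initial value. For small $\gamma$ it therefore stays in the interior of $D$, and at time $(k+1)\Theta$,

$$
E_p(Y)\le E_0/2+C\sqrt\gamma\le E_0 .
$$

By induction $Y\in D$ on the whole interval. Step 3 then bounds $Z$. $\square$

### 3.4 Sensorless tracking

The next result does not require recurrence.

**Proposition 1.** Consider (1) and (5) under Assumptions 1 and 2. There is $N_0$ such that each $N\ge N_0$ admits $\delta,C>0$ with the following property. If (9) holds and

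$$
|x(0)-S(0)|\le\rho(0),\qquad|e(0)|\le\rho(0),\qquad|\dot e(0)|^2\le\rho(0),
$$

then the solution exists for all $t\ge0$, the resets do not accumulate, and

$$
|x-S(\sigma)|+|e|+|\dot e|^2\le C\rho(t),\qquad|u|\le\frac C{\varepsilon\rho(t)}.\tag{18}
$$

$\triangleleft$

*Proof.* Take $N_0,B,\gamma$ from Lemma 2, and then $\delta_1,C_1$ from Lemma 1. Choose

$$
\delta\le\min\{1,\delta_1,\gamma,\gamma/C_1\}
$$

so small that also $|p'|=\sqrt\rho\,|\dot p|\le\gamma$.

Suppose that $|W(t_i)|\le B$ for all $i\le j$, which is true for $j=0$. By Lemma 1, $t_{j+1}$ exists, and the piecewise affine interpolant up to $t_{j+1}$ satisfies the hypotheses of Lemma 2. Hence $|W(t_{j+1})|\le B$, and the induction continues.

Since $\rho(t)\ge\rho(0)\exp(-t)$, Lemma 1(a) implies $t_j\to\infty$. The bounds (18) follow from Lemma 1(b), (10) and (5). $\square$

### 3.5 Discussion

**R1** The law (5) has the same form for every device with $n$ electrical ports, whatever the dimension of $q$. The template is the current–flux, or voltage–charge, characteristic along the loop at the desired position. Some such description of the target is needed when position is not measured. An error in the template acts exactly as measurement noise. As in other high-gain designs, the thresholds $N_0$ and $\delta$ depend on the plant.

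**R2** For constant $p$ and $\mu$ and no perturbations, (12) is port-Hamiltonian with energy $\frac12P^\top M_pP+\Phi_p$. The state $\xi$ shapes the potential, and $\eta$ supplies damping. No natural mechanical damping is needed.

**R3** By (18), $S(\sigma)$ estimates the fluxes and charges with error $\mathcal O(\rho)$, for unknown $R$ and non-quadratic $H$. The regime differs from that of [2, Proposition 4], where the nominal control is arbitrary and the ripple vanishes. Here the ripple is fixed and the input grows as $1/\rho$. Proposition 2(c) shows that this growth is unavoidable in the problem of Section 2.2.

## 4. When Sensorless Tracking Is Possible

### 4.1 Limits that hold for every controller

**Proposition 2.** Let Assumption 1 hold, and fix $K$ and $d_0$. Let $(q_0,F_0)$ be a limit point of $(q_\star(t),F_\star(t))$ as $t\to\infty$. There is $c>0$ such that every accuracy $h$ achieved at a noise level $\nu\le1$ satisfies the following.

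(a) If (A) fails at $(q_0,F_0)$, then $h\ge c$, even with sensors.

(b) If (S) fails at $q_0$ and the controller is sensorless, then $h\ge c\,\nu^{2/3}$.

(c) If the controller is sensorless and keeps $|u|\le U$, where $U\ge1$, then $h\ge c\,(\nu+1/U)$. $\triangleleft$

*Proof.* After decreasing $c$, it suffices to treat $h$ below a fixed small constant. Then, for $t\ge T$, the state lies in a fixed compact set by (3), and $\ddot q$ is bounded by (1). Given $\theta\in(0,1]$, choose $t_*>T+1$ such that $(q_\star,F_\star)(t_*)$ is within $\theta$ of $(q_0,F_0)$.

(a) By separation, there is a unit vector $\beta$ with $\beta^\top(F(x,q_0)-F_0)\le0$ on $\Lambda$. Apply $d_M=-d_0\beta$. On $[t_*,t_*+\theta]$, equations (1)–(3) give

$$
\beta^\top M(q_0)\ddot e\le-d_0+C(\theta+\sqrt h).
$$

Integrate, and use $|\dot e|\le\sqrt h$ at both ends. This yields $d_0\theta\le C(\theta^2+\sqrt h)$. Fixing $\theta\le d_0/(2C)$ proves (a).

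For (b) and (c), take a closed-loop solution $(x,q,u)$ with zero disturbances and noise. Let $(\tilde x,\tilde q)$ differ from $(x,q)$ only on $[t_*-\theta,t_*+\theta]$, and put $\tilde y:=\nabla_xH(\tilde x,\tilde q)$. Define

$$
\begin{aligned}
v&:=y-\tilde y,\qquad d_E:=\tfrac d{dt}(\tilde x-x)+R(\tilde y-y),\\
d_M&:=M(\tilde q)\ddot{\tilde q}+f(t,\tilde q,\dot{\tilde q})-F(\tilde x,\tilde q).
\end{aligned}\tag{19}
$$

For these signals, $(\tilde x,\tilde q,u)$ is a closed-loop solution with the same measurement. If they respect the bounds $\nu$ and $d_0$, then $|\tilde q-q|\le2h$.

Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. For a unit vector $\beta$, take

$$
\tilde q=q+\ell\,\chi\big((t-t_*)/\theta\big)\beta ,
$$

with $\ell/\theta^2$ small. Then $d_M=\mathcal O(\ell/\theta^2)$. Whenever the signals (19) are admissible, we obtain $h\ge\ell/2$.

(b) Let $(\alpha,\beta)$ violate (S). Since $H_{xx}>0$, we have $\beta\ne0$, and we normalize $|\beta|=1$. We may assume $\nu>0$. Put $\theta=\nu^{1/3}$. We may also assume $h\le\theta$, since otherwise $h\ge\nu^{2/3}$.

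Take $\tilde x=x+\ell\chi((t-t_*)/\theta)\alpha$. On the perturbed interval, $q-q_0=\mathcal O(\theta)$ and $x\in K\subset\Lambda$. The failure of (S) gives

$$
v=\mathcal O(\ell\theta+\ell^2),\qquad d_E=\mathcal O(\ell/\theta).
$$

So (19) is admissible for $\ell=c_1\theta^2$ with a small constant $c_1$. This proves (b).

(c) Put $\theta=1$. With $\tilde x=x$, all the signals (19) are $\mathcal O(\ell)$. Taking $\ell=c_1\nu$ gives $h\ge c_1\nu/2$.

Next, define $\tilde x$ by $\nabla_xH(\tilde x,\tilde q)=\nabla_xH(x,q)$, so that $v=0$. Since $H_{xx}>0$, the implicit function theorem gives

$$
\tilde x-x=\Xi(x,q,\tilde q-q)
$$

for small $\ell$, uniformly on the compact set under consideration. Here $\Xi$ is smooth and $\Xi(x,q,0)=0$. Its derivatives in the first two arguments are therefore $\mathcal O(\ell)$. Hence

$$
d_E=\mathcal O\big(\ell(1+|\dot x|)\big)=\mathcal O(\ell U).
$$

Taking $\ell=c_1/U$ gives $h\ge c_1/(2U)$. The two bounds together prove (c). $\square$

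### 4.2 Necessary and sufficient conditions

The following is the main result.

**Proposition 3.** Let Assumption 1 hold and let the task be recurrent. The following are equivalent.

(i) The task is solvable without sensors.

(ii) Conditions (A) and (S) hold at every point of $\Pi$.

(iii) Assumption 2 holds for some loop in $\Lambda$ and some bias.

In this case there are $K,d_0,C$ such that, for all small $\nu$ and large $U$, the law (5) achieves accuracy $C(\nu+1/U)$ with $|u|\le U$. It does so from a neighborhood of $(S(0),q_\star(0),\dot q_\star(0))$ that is independent of $\nu$ and $U$. No sensorless controller improves this order. $\triangleleft$

*Proof.* (i)⇒(ii). By recurrence, Proposition 2 applies at every point of $\Pi$. If (A) or (S) failed, accuracy $C\nu$ would contradict part (a) or (b) for small $\nu$.

(ii)⇒(iii). Fix $(q_0,F_0)\in\Pi$, and let

$$
\mathcal C:=\operatorname{conv}\{(\nabla_xH(x,q_0),F(x,q_0)):x\in\Lambda\}\subset\mathbb R^{n+m}.
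$$

If $\mathcal C$ had empty interior, it would lie in a hyperplane. Then $\alpha^\top\nabla_xH+\beta^\top\nabla_qH$ would be constant on $\Lambda$ for some $(\alpha,\beta)\ne0$. Differentiation in $x$ would contradict (S). Hence $\operatorname{int}\mathcal C\ne\emptyset$.

A linear map sends the relative interior of a convex set onto the relative interior of its image [17, Theorem 6.6]. Apply this to the projection onto the force coordinates. By (A), there is $y_0$ with $(y_0,F_0)\in\operatorname{int}\mathcal C$.

Enclose this point in the interior of a simplex contained in $\mathcal C$. Each vertex is a finite convex combination of the points generating $\mathcal C$. We obtain a finite set $\Lambda_0\subset\Lambda$ and $r_0>0$ such that

$$
\max_{x\in\Lambda_0}X^\top\begin{bmatrix}\nabla_xH(x,q)-y_0\\ \bar F-F(x,q)\end{bmatrix}\ge r_0|X|
\qquad\text{for all }X\tag{20}
$$

at $(q,\bar F)=(q_0,F_0)$. After halving $r_0$, this holds on a neighborhood of that point.

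Cover $\Pi$ by finitely many such neighborhoods, with data $(y_i,\Lambda_i,r_i)$. Let $\psi_i$ be a smooth partition of unity on $\Pi$ subordinate to this cover. Since $\Lambda$ is open and connected, it contains a smooth loop through all points of $\bigcup_i\Lambda_i$. Set

$$
u_C(t):=R\sum_i\psi_i(q_\star(t),F_\star(t))\,y_i ,
$$

which is bounded and Lipschitz. Inequality (20) remains true when the maximum is taken over the whole loop, and its left-hand side is affine in $y_0$. Multiplying these inequalities by $\psi_i$ and adding gives (8) with $r=\min_ir_i$.

(iii)⇒(i). Fix $N\ge N_0$ and take $\delta,C$ from Proposition 1. Choose $d_0=\varepsilon=\delta$ and

$$
\rho(t)=\rho_\infty+(\delta^2-\rho_\infty)\exp(-t),\qquad
\rho_\infty=\delta^{-1}\max\{\nu,\,C/U\}.
$$

For small $\nu$ and large $U$ we have $\rho_\infty\le\delta^2$, and (9) holds. By (18), $|u|\le U$, and accuracy $2C\rho_\infty$ is attained once $\rho\le2\rho_\infty$. For $K$ take a fixed compact neighborhood of the loop in $\Lambda$. The set of admissible initial states is fixed because $\rho(0)=\delta^2$.

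Taking $U=1/\nu$ gives (i). The optimality of the order is Proposition 2(c). $\square$

### 4.3 Devices without permanent magnets

Without permanent magnets or permanent polarization, reversing all fluxes and charges leaves the energy unchanged. This symmetry is compatible with saturation and mutual coupling.

**Proposition 4.** Let Assumption 1 hold and let the task be recurrent. Suppose that $H(-x,q)=H(x,q)$ and $\Lambda=-\Lambda$. The following are equivalent.

(i) The task is solvable with sensors.

(ii) Condition (A) holds at every point of $\Pi$.

(iii) The task is solvable without sensors.

In this case there is a finite set $\Lambda_0\subset\Lambda$ such that the law (5) solves the task with $u_C=0$ and any loop in $\Lambda$ that passes sufficiently close to each point of $\Lambda_0$. $\triangleleft$

*Proof.* The implication (iii)⇒(i) is immediate, and (i)⇒(ii) follows from Proposition 2(a).

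Assume (ii). For $(q_0,F_0)\in\Pi$ and a unit vector $X=\operatorname{col}(\alpha,\beta)$, put

$$
g(x):=\alpha^\top\nabla_xH(x,q_0)+\beta^\top\big(F_0-F(x,q_0)\big).
$$

The first term is odd in $x$ and the second is even. Therefore

$$
\max\{g(x),g(-x)\}=|\alpha^\top\nabla_xH(x,q_0)|+\beta^\top\big(F_0-F(x,q_0)\big).
$$

If $\beta\ne0$, the last term is positive for some $x\in\Lambda$, by (A). If $\beta=0$, the first term is positive for some $x\in\Lambda$, because $H_{xx}\alpha\ne0$. In both cases $g$ is positive somewhere in $\Lambda$.

The triples $(q_0,F_0,X)$ form a compact set. By continuity there are a finite set $\Lambda_0$ and $r>0$ with $\max_{\Lambda_0}g\ge2r$ for all triples. Every loop passing close enough to the points of $\Lambda_0$ then satisfies (8) with $u_C=0$. The proof of (iii)⇒(i) in Proposition 3 applies to each such loop. $\square$

### 4.4 Discussion

**R4** In Proposition 4 the set $\Lambda_0$ need not be known. In any sequence of loops whose distance to each point of $\Lambda$ tends to zero, all but finitely many work. In Proposition 3, by contrast, the bias may depend on the device and the load. It need only be approximately right, since (8) has a margin.

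**R5** Only the irregular part $d_M$ of the load must be small. The term $f$ may contain any Lipschitz load compatible with (8). For even energies and recurrent tasks, this includes every load that a controller with sensors could robustly withstand within $\Lambda$.

**R6** The necessity statements depend on the problem as posed. Disturbances act in all mechanical directions, which is why (A) requires an interior point. They may also vary quickly. Proposition 2 does not exclude better results for non-salient devices under constant loads.

## 5. Examples

### 5.1 Levitated ball and optical switch

Both examples of [2] have $n=m=1$ and $H=\frac12\Gamma(q)x^2$, with $\partial_q\Gamma<0$. For the ball, $\Gamma=(c-q)/k$. For the switch, $\Gamma=1/(c_1(q+c_0))$. With $\Lambda=(-x_{\max},x_{\max})$, condition (A) reads

$$
0<F_0<\tfrac12|\partial_q\Gamma(q_0)|\,x_{\max}^2\qquad\text{on }\Pi .
$$

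By Proposition 4, this characterizes the recurrent tasks that are solvable, with or without sensors.

Choose $A<x_{\max}$ so that the inequality still holds with $A$ in place of $x_{\max}$. Take $S=A\sin2\pi\sigma$ and $u_C=0$. At $S=0$ and $S=\pm A$, the function $G$ takes the values

$$
(0,F_0),\qquad\big(\pm\Gamma A,\ F_0-\tfrac12|\partial_q\Gamma|A^2\big).
$$

These points form a triangle with the origin in its interior, so (8) holds by compactness of $\Pi$. Since $G$ is a trigonometric polynomial of degree two, $N=2$ suffices.

The template is $y_\star=\Gamma(q_\star)A\sin2\pi\sigma$. For a set-point, the only plant quantity in the controller is thus the desired inductance or capacitance.

### 5.2 Quadratic energies and synchronous motors

Let $H=\frac12(x-x_M(q))^\top\Gamma(q)(x-x_M(q))$, where $x_M$ is the flux of the magnets. Writing $\partial_\beta$ for the derivative with respect to $q$ in the direction $\beta$,

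$$
H_{xx}\alpha+H_{xq}\beta=\Gamma(\alpha-\partial_\beta x_M)+(\partial_\beta\Gamma)(x-x_M).
$$

This vanishes on an open set exactly when $\partial_\beta\Gamma=0$ and $\alpha=\partial_\beta x_M$. Hence (S) holds if and only if $q\mapsto\Gamma(q)$ is an immersion at $q_0$.

The virtual output of [2] for the injection direction $\mathfrak b$ is $\Gamma(q)\mathfrak b$. So if these virtual outputs fail to determine the position to first order at some point of a recurrent task, no other sensorless method solves that task. In particular, $m\le n(n+1)/2$ is necessary.

For an unsaturated synchronous motor, $\Gamma(q)$ is $\operatorname{diag}(1/L_d,1/L_q)$ conjugated by the rotation through the electrical angle. Condition (S) then reduces to the familiar $L_d\ne L_q$.

### 5.3 One nonlinear port and many degrees of freedom

For non-quadratic energies there is no bound on $m$ in terms of $n$. As an academic example, take $n=1$, $\Lambda=\mathbb R$, $f=0$, $q_\star=0$ and

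$$
H=x^2+\sum_{k=1}^m\frac{q_k}{k^2}\cos kx,\qquad\sum_{k=1}^m|q_k|<1 .
$$

This energy is even in $x$, and $H_{xx}>1$. Every nonzero combination of the forces $F_k=-k^{-2}\cos kx$ takes both signs, so (A) holds at $F_0=0$. By Proposition 4, one electrical port regulates all $m$ coordinates without sensors.

## 6. Conclusions

For EMS with fully actuated electrical coordinates and $H_{xx}>0$, we have characterized the recurrent tasks that are solvable without sensors in the sense of Definition 1. One law, which modulates the speed of the injected signal, solves all of them locally with the optimal order of error. For even energies and unrestricted input amplitude, sensors do not enlarge this set of tasks.

The results are theoretical, and several questions remain.

- The constants come from compactness arguments. Explicit estimates and experiments are needed to assess the required voltage and the region of attraction.
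- In the presence of magnets the bias must be supplied. It would be useful to adapt it on line.
- Unactuated circuits, such as rotor cages and eddy currents, and hysteresis lie outside the model (1).
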